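# Freshness for Every Link of a Poisson Network: Power Control, Joint Decoding, and the Limits of Stopping Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static Poisson network contains arbitrarily crowded spots, and it is usually accepted that some of its queues must be unstable. We ask whether every link can nevertheless be kept fresh, and what the transmitters must know to achieve this. We consider Poisson bipolar networks with Bernoulli arrivals, first-come-first-served buffers, fixed-rate packets, path loss exponent above two, and Rayleigh fading unknown to the transmitters. Receivers may jointly decode interfering packets, and peak powers may vary across nodes provided their spatial mean is finite. We prove that: *i*) if each peak power is determined by an almost surely bounded stopping set, then under every scheduler and at every positive arrival rate, a positive fraction of the links has infinite peak age of information (AoI); *ii*) if crowded spots may instead notify their surroundings, an explicit policy with shared randomness and a suitable arrival rate gives *every* link a peak AoI of $O(1+\lambda)$ at density $\lambda$, which is order optimal; and *iii*) as $\lambda\to\infty$, the optimal worst-link and network-average peak AoI are both asymptotic to $\lambda/\tau^*$, where $\tau^*$ is the maximal throughput per unit area.

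## I. Introduction

The age of information (AoI) measures how old a receiver's latest update is [2]. In a large wireless network it depends on both queueing and geometry. Yang, Arafa, Quek, and Poor [1] posed the problem of minimizing the peak AoI of a static Poisson network with first-come-first-served (FCFS) buffers, where each transmitter acts on the nodes it observes in a *stopping set*. They require stability only on average and evaluate the AoI over the stable links. They expect larger observation windows to approach a central controller, and they leave open how much non-binary power control can help. Locally adaptive designs have also been developed for other access problems [3], [4] and for transmit power [5], [6].

A Poisson process has arbitrarily crowded spots, where conventional links overflow at any positive arrival rate. The literature has therefore adopted $\varepsilon$-stability, which gives up a fraction $\varepsilon$ of the links [7], [8]. Guarantees for all links are known on grids [9] and for spatially regulated deployments [10], [11], which exclude Poisson networks. Joint decoding of interference improves the typical link of a Poisson network [12], but the issue here is the worst link, since one overloaded FCFS queue makes the network peak AoI infinite.

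This leaves a basic question. Can the objective of [1] be finite at all, and can stopping sets make it so? With power control and joint decoding, we answer yes to the first part and no to the second. This paper departs from earlier work in two respects:

1. *Design:* We allocate power over infinitely many spatial scales, so that all crowded spots are served while the mean power stays finite.
2. *Analysis:* We treat the actual interacting queues, without a mean field approximation. The converses cover centralized schedulers with feedback.

### A. Approach and Summary of Results

We keep the geometry, traffic, and metric of [1]. We allow joint decoding, and peak power budgets with finite spatial mean. Within this model we obtain the following.

- **Stopping sets do not suffice (Theorem 1).** If the budgets are determined by almost surely bounded stopping sets, of any size or shape, the network peak AoI is infinite.
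- **Every link can be kept fresh (Theorem 2).** An explicit policy serves each link with probability at least $c/(1+\lambda)$ in each slot. A node needs only its own grid cell, shared randomness, and finitely many notifications from crowded spots.
- **Serving every link is asymptotically free (Theorem 3).** In dense networks, the worst link can match the best network average to first order.

The first two results differ in who starts the exchange of information. A crowded spot can determine whom it must notify. A node that explores its surroundings can never rule out a larger crowded spot farther away.

Several tools are borrowed. The decoding rule and the set function in Appendix A come from [12], [13], and the harmlessness of very strong interference is Carleial's observation [14]. The staged grouping adapts the sparse-island method of [15], [16]. Interleaving well-separated scales is familiar from SINR scheduling [17]. Step 4 of Appendix B is a discrete form of the reverse maximal inequality [18].

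Section II gives the model. Section III presents the impossibility theorem and the policy, Section IV analyzes performance, and Section V concludes.

**Table I: Notation Summary**

| Notation | Definition |
|---|---|
| $\Phi$; $\lambda$ | Poisson process of links; its density |
| $\alpha$; $T$; $\beta$ | Path loss exponent; decoding threshold; $1+T$ |
| $\xi$ | Packet arrival rate |
| $P_i$; $\bar P_i$ | Power of link $i$ in a slot; its budget |
| $A_i^{\rm p}$; $A^{\rm p}$ | Peak AoI of link $i$; network peak AoI |
| $\tau^*$ | Maximal throughput per unit area |

## II. System Model

### A. Network Structure

The transmitters $X_i$ form a static Poisson process of density $\lambda>0$ in $\mathbb R^2$. Receiver $y_i$ lies at a fixed distance from $X_i$ in an independent uniform direction. We choose units so that this distance and the noise power equal one. Logarithms are natural.

Buffers are infinite, FCFS, and initially empty. Packets arrive as independent Bernoulli processes of rate $\xi>0$ and can be sent from the next slot, one per link per slot. If transmitter $j$ uses power $P_j\ge0$, receiver $i$ gets the power
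$$q_{ji}=P_jH_{ji}|X_j-y_i|^{-\alpha},\qquad\alpha>2.$$
The fades $H_{ji}\sim\exp(1)$ are independent across pairs and slots. Put $q_i(V)=\sum_{j\in V}q_{ji}$.

Fix $T>0$ and let $\beta=1+T$. Link $i$ *succeeds* if there is a finite set of links $D\ni i$ such that
$$q_i(V)>(\beta^{|V|}-1)\bigl(1+q_i(D^c)\bigr)\quad\text{for all nonempty }V\subseteq D.\tag{1}$$
The receiver then decodes $D$ jointly and treats the rest as noise. Up to boundary points, (1) is the exact decodability condition for Gaussian point-to-point codes in a finite network [12, Thm. 1]. The choice $D=\{i\}$ is the rule $\mathrm{SINR}>T$ of [1].

Deleting silent links from $D$ gives the following property.

**(M)** *Silencing other transmitters never destroys a success.*

### B. Age of Information

Let $g_i(n)$ and $t_i(n)$ be the generation and delivery slots of the $n$-th packet of link $i$, with $g_i(0)=0$. As in [1],
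$$A_i^{\rm p}=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\bigl(t_i(n)-g_i(n-1)\bigr),\qquad
A^{\rm p}=\limsup_{R\to\infty}\frac{\sum_{|X_i|\le R}A_i^{\rm p}}{\#\{i:|X_i|\le R\}}.$$
An undelivered packet has $t_i(n)=\infty$. Almost surely, $A_i^{\rm p}$ equals $1/\xi$ plus the upper long-run average of the sojourn times.

### C. Stopping Sets and Scheduling Policy

An *admissible policy* has two parts.

- The *budgets* $\bar P_i$ are measurable functions of the link and of $\Phi$. They commute with translations by $\mathbb Z^2$ and satisfy
$$\Pi:=\mathbb E\sum_{X_i\in[0,1)^2}\bar P_i<\infty.\tag{2}$$
- The *scheduler* chooses powers $P_i\in[0,\bar P_i]$ in each slot. It may use all of $\Phi$, the entire past, and auxiliary randomness, but not the current fades.

The budgets are *stopping-set budgets* if there are almost surely finite radii $\rho_i$, also commuting with integer translations, with the following property. For each $\rho$, the links with transmitters within distance $\rho$ of $X_i$ determine whether $\rho_i\le\rho$ and, if so, determine $\bar P_i$.

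**Remark 1.** Any almost surely bounded stopping set can be enclosed in such a disk. The definition covers constant power, fixed windows, nearest-neighbor windows, and adaptive windows with arbitrarily heavy tails.

## III. Scheduling Policy Design

### A. Preliminaries

We first connect success probabilities to the AoI.

**Lemma 1.** *Condition on $\Phi$.*

*(a) Let $(\omega_i)$ be a probability vector on finitely many links, and let $\xi'<\xi$. Suppose that $\sum_i\omega_i\mathbb P(i\text{ succeeds})\le\xi'$ for every power vector within the budgets. Then almost surely one of these links has $A_i^{\rm p}=\infty$.*

*(b) Suppose at most $M$ links share one FCFS queue. Suppose its head packet is delivered in each slot with probability at least $\mu>M\xi$, given the past. Then almost surely each of these links has*
$$A_i^{\rm p}\le\frac1\xi+\frac4{\mu(\mu-M\xi)}.$$
*For $M=1$, the last term can be replaced by $(1-\xi)/(\mu-\xi)$.*

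*Proof.* (a) Take $\xi'<\xi_1<\xi_2<\xi$. By the strong law for bounded martingale differences, the weighted number of deliveries by time $t$ is at most $(\xi'+o(1))t$. Hence some link has delivered at most $\xi_1t$ packets for infinitely many $t$. Its packets numbered between $\xi_1t$ and $\xi_2t$ arrive by time $(\xi_2/\xi+o(1))t$ and leave after $t$. The average of its first $\lfloor\xi_2t\rfloor$ peaks is thus at least a constant times $t$.

(b) Thin the deliveries to obtain i.i.d. Bernoulli$(\mu)$ service indicators $S_t$, independent of the arrival counts $a_t$. Every packet leaves no later than in the positive recurrent queue $Q_t=(Q_{t-1}-S_t)^++a_t$. We have
$$Q_t^2\le Q_{t-1}^2+S_t^2+a_t^2+2Q_{t-1}(a_t-S_t)$$
and $\mathbb Ea_t^2\le2$. So the stationary mean satisfies $\mathbb EQ\le3/(2(\mu-M\xi))$. An arrival at a given link finds on average at most $\mathbb EQ+1$ packets ahead of it, so its mean sojourn is at most $(\mathbb EQ+2)/\mu$. The ergodic theorem gives the bound. For $M=1$ this is the Geo/Geo/1 queue, whose mean sojourn is $(1-\xi)/(\mu-\xi)$ [1, Lemma 2]. ∎

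The next lemma shows that throughput far above the area of a region requires exponentially large power.

**Lemma 2.** *There is $C_1=C_1(\alpha,T)\ge1$ with the following property. Let $F$ be a finite set of links whose transmitters lie in a square of side $L\ge1$. For any powers, the expected number of successes in $F$ is at most*
$$C_1\Bigl(L^2+\log\Bigl(1+\sum_{j\in F}P_j\Bigr)\Bigr).$$

*Proof.* See Appendix A. ∎

**Remark 2.** Without joint decoding, no power control makes $A^{\rm p}$ finite. Consider the links whose receivers lie in a square of side $1/2$. Their cross distances are at most $2$. Under the SINR rule, the one with the $m$-th largest power succeeds with probability at most $(1+2^{-\alpha}T)^{-(m-1)}$. These bounds sum to at most $1+2^\alpha/T$, so Lemma 1(a) applies to every sufficiently crowded square.

### B. Limits of Locally Adaptive Policies

**Theorem 1.** *Let $\lambda>0$ and $\xi>0$. Under any admissible policy with stopping-set budgets, the links with $A_i^{\rm p}=\infty$ almost surely have positive lower spatial density. In particular, $A^{\rm p}=\infty$ almost surely.*

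*Proof.* See Appendix B. ∎

The proof cannot rely on one crowded spot, which joint decoding can serve at high power. It uses many scales. At certain distances from a large spot, its signals are too strong to ignore and use up decoding capacity. Smaller crowded spots, whose windows do not reach the large one, occur at all those distances. The loss accumulates over scales until some link is overloaded.

### C. Multiscale Scheduling Policy

The nodes share a unit grid and a random sequence that is i.i.d. over slots. Set $\gamma=3/2$ and $a=\min(1,\alpha-2)/10$. Fix an integer $J$ with $(\alpha+1)\gamma^{-J}\le a/4$. For $k\ge0$ let
$$L_k=e^{\ell\gamma^k},\qquad b_k=L_k^{5/4},\qquad m_k=\lceil\gamma^k\rceil,$$
where $\ell=\ell(\alpha,T)$ is sufficiently large. Then
$$\sum_{j\le k}m_j\le6\gamma^k,\qquad\prod_{j\le k}L_j^{2a}\le L_k^{6a},\qquad L_k^{\alpha+7a}\le L_k^{\alpha+1}\le L_{k+J}^{a/4}.\tag{3}$$

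*1) Tokens.* Number the transmitters of each cell $z+[0,1)^2$ lexicographically. The first $M$ are *regular*, where $M$ is chosen in Theorem 2. The others are *overflow* links. Each overflow link places a *token* at the site $z\in\mathbb Z^2$. Let $n_z$ be the number of tokens at $z$, and $\mathcal B_0$ the set of all tokens.

*2) Groups.* At stage $k=0,1,\dots$, *join* any two tokens of $\mathcal B_k$ at distance at most $b_k$. Each connected component of diameter at most $L_k$ releases its first $m_k$ tokens, or all of them if it has fewer. The released tokens form a *$k$-group*, whose *center* is the site of its first token. The remaining tokens form $\mathcal B_{k+1}$.

Centers of distinct $k$-groups are more than $b_k$ apart. A $k$-group is determined by the tokens within distance $\sum_{j\le k}(L_j+b_j)\le3b_k$ of its center. Once, at setup, it announces its center and stage to all cells within distance $b_k$.

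*3) Overflow slots.* With probability $1/2$, a slot is reserved for tokens. Draw a uniform residue modulo $J$, and let $\mathcal J$ be the set of stages with that residue. Draw also $U$ uniform on $[0,1]$. A $k$-group with center $c$ has the *ring*
$$\{x:(3+U)L_k<|x-c|\le(1+U)b_k/4\}.$$
Let $\mathcal R_k$ be the union of the rings of all $k$-groups, and put
$$\phi_k(x)=\prod_{j\in\mathcal J,\ j>k,\ x\in\mathcal R_j}L_j^{2a},\qquad\phi=\phi_{-1}.$$
A link in a $k$-group with $k\in\mathcal J$ transmits with power
$$P_i=L_k^{\alpha+a}\phi_k(X_i).\tag{4}$$
All other links are silent.

*4) Regular slots.* Otherwise, draw a uniform coset of $w\mathbb Z^2$ and a uniform index in $\{1,\dots,M\}$, where $w=w(\alpha,T)$ is a large integer. In each cell of the coset, the link with that index transmits with power $4T$.

Links with empty buffers always stay silent.

**Remark 3.** Inside the inner circle of a ring, the group is strong enough to be decoded. In the ring, smaller groups raise their power enough to ignore it. Beyond the ring it is negligible. Only receivers near the two circles are harmed, and $U$ moves the circles from slot to slot.

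## IV. Performance Analysis

The next two lemmas hold for any i.i.d. token counts $(n_z)$.

### A. Distribution of the Stages

**Lemma 3.** *Let $\theta>3$ and $s=(39+10\theta)\ell$. If*
$$\mathbb E[e^{sn_0};\,n_0\ge1]\le1/100,\tag{5}$$
*then a given site holds a token of $\mathcal B_k$ with probability at most $L_k^{-\theta}$.*

*Proof.* See Appendix C. ∎

Thus, almost surely, every token belongs to a group. Define the *notification range* $\varrho_z$ as the largest $b_k$ such that a $k$-group has its center within distance $b_k$ of $z$. Set $\varrho_z=1$ if there is none. For a given $k$, such a group exists with probability at most $9L_k^{3-\theta}$. Hence $\varrho_z<\infty$ almost surely, and
$$\mathbb E\varrho_0^{\,u}<\infty\quad\text{whenever }u>0\text{ and }\theta>3+2u.\tag{6}$$
In particular, the products $\phi_k(x)$ are finite. By (3), every power (4) used in cell $z$ is at most $\varrho_z^{\alpha+1}$.

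### B. Transmission Success Probability

**Lemma 4.** *Assume (5). For almost every $\Phi$, every token succeeds in an overflow slot with probability at least $1/(2J)$. This holds whichever distinct links from their cells represent the tokens. If all stages above a given one are ignored, it still holds for the tokens of the retained stages.*

*Proof.* See Appendix D. ∎

### C. Peak AoI

**Theorem 2.** *Fix $p\ge1$. There is $c=c(\alpha,T,p)>0$ such that, for every $\lambda>0$, the multiscale policy with a suitable $M$ is admissible and has the following property. With $\mu=c/(1+\lambda)$ and any $\xi<\mu$,*
$$\sup_iA_i^{\rm p}\le\frac1\xi+\frac{1-\xi}{\mu-\xi}\quad\text{almost surely}.\tag{7}$$
*In particular, $\xi=\mu/2$ gives $\sup_iA_i^{\rm p}\le4(1+\lambda)/c$. The budget and the notification range of the typical link have finite $p$-th moments.*

*Proof.* Take $\theta=4+4(\alpha+1)p$. Let $N$ be the number of transmitters in cell $0$, so that $n_0=(N-M)^+$. The left side of (5) is at most $\exp(\lambda(e^s-1)-sM)$. Hence (5) holds with some $M\le C(\alpha,T,p)(1+\lambda)$.

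Give each link of cell $z$ the budget $4T+\varrho_z^{\alpha+1}$. By (6) and the Cauchy–Schwarz inequality, $\mathbb E[N\varrho_0^{(\alpha+1)p}]<\infty$. This proves (2) and the moment claims.

A link chosen in a regular slot sees interference $I$ with $\mathbb EI=O(Tw^{-\alpha})$. It succeeds with probability at least $\mathbb Ee^{-(1+I)/4}\ge3/4-\mathbb EI/4\ge1/2$ when $w$ is large. By (M) and Lemma 4, every link with a nonempty buffer therefore succeeds, given the past, with probability at least
$$\min\Bigl\{\frac1{4w^2M},\frac1{4J}\Bigr\}\ge\frac c{1+\lambda}.$$
Apply Lemma 1(b) to each link separately. ∎

**Corollary 1.** *In the setting of Theorem 2, there is a policy that uses shared randomness and a disk window of radius $R$, under which all but a fraction $O(R^{-p})$ of the links satisfy the bound in (7).*

*Proof.* Keep the stages up to the largest $k$ with $5b_k\le R$. Each link can then compute its power from its window. By Lemma 3 and the Cauchy–Schwarz inequality, the mean number of unserved links per cell is $O(L_{k+1}^{-\theta/2})=O(R^{-p})$. Lemma 4 applies to the served tokens. ∎

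By Theorem 1, this fraction cannot be made zero.

To identify the optimum, consider finite sets of unit-length links with distinct endpoints, transmitters in $[0,L)^2$, and total power at most $\Pi L^2$. Let $\Psi(L,\Pi)$ be the supremum of their expected number of successes in one slot, and define
$$\tau^*=\sup_{\Pi>0}\ \limsup_{L\to\infty}\frac{\Psi(L,\Pi)}{L^2}.$$
Lemma 2 gives $\tau^*\le C_1$, and the pattern used in regular slots gives $\tau^*>0$.

Let $A^*_{\rm avg}(\lambda)$ be the infimum of the constants that almost surely bound $A^{\rm p}$, over all arrival rates and admissible policies. Define $A^*_{\max}(\lambda)$ in the same way for $\sup_iA_i^{\rm p}$.

**Theorem 3.** *(a) If $\lambda\xi>\tau^*$, every admissible policy has $A^{\rm p}=\infty$ almost surely.*

*(b) For each $\tau\in(0,\tau^*)$ there is a constant $C_\tau$ such that, for all large $\lambda$ and $\xi=\tau/\lambda$, some admissible policy has $\sup_iA_i^{\rm p}\le\lambda/\tau+C_\tau$ almost surely.*

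*Consequently, for some $C=C(\alpha,T)$ and all $\lambda>0$,*
$$\max\{1,\lambda/\tau^*\}\le A^*_{\rm avg}(\lambda)\le A^*_{\max}(\lambda)\le C(1+\lambda),$$
*and*
$$\lim_{\lambda\to\infty}\frac{A^*_{\rm avg}(\lambda)}\lambda=\lim_{\lambda\to\infty}\frac{A^*_{\max}(\lambda)}\lambda=\frac1{\tau^*}.$$

*Proof.* See Appendix E for (a) and (b). The consequences follow from these, Theorem 2, and $A_i^{\rm p}\ge1/\xi\ge1$. ∎

## V. Conclusion

With joint decoding, power control of finite mean lowers the peak AoI of a Poisson FCFS network from infinity to a bound that holds on every link. This fails if receivers treat all interference as noise. It also fails if the budgets are uniformly bounded or, more generally, are determined by almost surely bounded stopping sets. For the network peak AoI in this model, enlarging the windows that set the budgets therefore does not approach the centralized optimum.

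The constants in the construction are large, and we do not evaluate $\tau^*$. The converses concern rule (1) and do not cover interference alignment or fading known to the transmitters. Whether successive cancellation can replace joint decoding in Theorem 2 is left open.

## Appendix

### A. Proof of Lemma 2

Tile the plane by squares of side $1/4$. Color them with $256$ colors so that the centers of each color form a lattice of spacing $4$. Give each link the color of its receiver's tile. It suffices to treat the links of $F$ of one color, and by (M) we may silence all others.

Their tiles lie in a rectangular array of that color. List its centers as $c_1,\dots,c_m$, with $|c_l-c_{l+1}|=4$ and $m\le4L^2$. Each receiver is within $0.18$ of its center, and each transmitter is more than $0.8$ from every center.

Moving a receiver to its center thus changes each received power by a factor between $\kappa^{-1}$ and $\kappa$, where $\kappa=(4/3)^\alpha$. For $x\ge1$ we have $\kappa^{-2}(x-1)\ge x^{1/\kappa^2}-1$. So (1) survives the move if $\beta$ is replaced by $\beta_0=\beta^{1/\kappa^2}$. It therefore suffices to count the links that are decodable with parameter $\beta_0$ by a virtual receiver at their center, with its own Rayleigh fades.

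For a center $c$ and a set of links $E$, let
$$f_c(E)=\min_{D\subseteq E}\bigl\{|D|\log\beta_0+\log(1+q_c(E\setminus D))\bigr\}.$$
This function is nondecreasing in $E$. We claim that if $i$ is decodable at $c$ when only $E$ transmits, then
$$f_c(E)\ge f_c(E\setminus\{i\})+\log\beta_0.\tag{8}$$
Let $D^*$ be a minimizer and let $D\ni i$ witness decodability. If $V=D\setminus D^*$ were nonempty, (1) would give
$$1+q_c(E\setminus D^*)>\beta_0^{|V|}\bigl(1+q_c(E\setminus(D^*\cup D))\bigr),$$
so $D^*\cup D$ would be strictly better. Hence $i\in D^*$, and the candidate $D^*\setminus\{i\}$ proves (8).

Let $E_l$ be the set of links assigned to $c_l,\dots,c_m$, with $E_{m+1}=\emptyset$. Remove the links of $c_l$ one at a time, using (8) and (M). This gives
$$\mathbb E[\text{number of successes}]\,\log\beta_0\le\sum_{l=1}^m\bigl(\mathbb Ef_{c_l}(E_l)-\mathbb Ef_{c_l}(E_{l+1})\bigr).$$
The distances from a transmitter to consecutive centers differ by a factor of at most $6$. Hence $\mathbb Ef_{c_{l+1}}(E)\le\mathbb Ef_{c_l}(E)+\alpha\log6$, and the sum is at most $\mathbb Ef_{c_1}(E_1)+m\alpha\log6$. Finally, $\mathbb Ef_{c_1}(E_1)\le\log(1+0.8^{-\alpha}\sum_jP_j)$ by Jensen's inequality. ∎

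### B. Proof of Theorem 1

**Step 1: A tree of crowded squares.** Put $\epsilon=\xi/(8C_1)$ and fix an integer $K\ge1/\epsilon$. For an integer $W\ge1$ let $n=KW^2$. A square of side $W$ contains exactly $n$ transmitters with probability at least
$$e^{-\lambda n}(\lambda/K)^n\ge e^{-(\kappa-1)n},$$
for an integer $\kappa\ge2$ independent of $W$. By (2), the probability that some budget in a grid square of side $W$ exceeds $e^{\kappa n}$ is at most $\Pi W^2e^{-\kappa n}$.

We choose integers $W_0<W_1<\cdots$ and radii $R_0,R_1,\dots$ inductively. Write
$$n_k=KW_k^2,\qquad v_k=\kappa n_k,\qquad I_k=\mathbb Z\cap[\epsilon n_k/2,\,v_k].$$
Let $\mathcal G_k$ be the event that:

1. the square $[0,W_k)^2$ contains exactly $n_k$ transmitters, each with $\bar P_i\le e^{v_k}$;
2. if $k\ge1$, then for every $d\in I_k$ the translate of $\mathcal G_{k-1}$ occurs at some $z\in\mathbb Z^2$ with $e^{d/\alpha}\le|z|\le2e^{d/\alpha}$;
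3. each transmitter in the square has $\rho_i\le R_k$.

We claim that the parameters can be chosen so that each $\mathcal G_k$ has positive probability and depends only on a bounded region.

Assume this for $\mathcal G_{k-1}$. For large $W_k$, each annulus in condition 2 contains at least $c'e^{\epsilon n_k/\alpha}$ sites whose translated events are independent. So condition 2 fails with probability at most $v_k\exp(-c''e^{\epsilon n_k/\alpha})$, where $c',c''>0$ do not depend on $W_k$. This and $\Pi W_k^2e^{-\kappa n_k}$ are both $o(e^{-(\kappa-1)n_k})$. By a union bound, conditions 1 and 2 hold together with positive probability for all large $W_k$. Since the $\rho_i$ are finite, condition 3 can be added by taking $R_k$ large. The stopping property then makes $\mathcal G_k$ depend on a bounded region. The case $k=0$ is the same without condition 2.

On $\mathcal G_N$, select the lexicographically first translate for each $d$, recursively. This gives a finite tree of squares, in which a square of height $k\ge1$ has one child for each $d\in I_k$. We take $W_0$ large, and each later $W_k$ so large that:

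- $3v_{k-1}\le\epsilon n_k/4$;
- each transmitter in a square of height $k$ is at distance between $\frac12e^{d/\alpha}$ and $3e^{d/\alpha}$ from each receiver in the subtree of child $d$.

In particular, the squares along any path from the root have no links in common.

**Step 2: A random link of the tree.** Draw $d_k\in I_k$ independently and uniformly for $k=N,\dots,1$. They define a path of squares $Q_N,\dots,Q_0$ from the root. Then draw a uniform height $k\in\{1,\dots,N\}$ and a uniform link of $Q_k$. The law of this link depends only on $\Phi$.

Fix any powers within the budgets. We show that, for a suitable $N$ independent of the powers, the random link succeeds with probability at most $\xi/2$.

Call a link of $Q_k$ *loud* if $\log P_i\ge\epsilon n_k$. Let $\nu_k$ be the counting measure of the values $\log P_i$ of the loud links, and $\Lambda_k$ their number. By Lemma 2, the expected number of successes among the other links of $Q_k$ is at most
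$$C_1\bigl(2\epsilon n_k+\log(1+n_k)\bigr)\le3\xi n_k/8.\tag{9}$$

Set $C_2=4/\log\beta$. Let $\mathcal E_j$ be the event that
$$\sum_{k>j}\nu_k(d_k+2v_j,\,d_k+t]\le C_2t\quad\text{for all }t>2v_j.\tag{10}$$
Both $\mathcal E_j$ and $Q_j$ depend only on $d_{j+1},\dots,d_N$. Also $\mathcal E_0\subseteq\mathcal E_1\subseteq\dots\subseteq\mathcal E_N$.

**Step 3: Outside $\mathcal E_j$, each link $i$ of $Q_j$ succeeds with probability at most $\xi/8$.** If (10) fails at $t$, there are $m>C_2t$ signals whose mean powers at $y_i$ lie in $[3^{-\alpha}e^{2v_j},\,2^\alpha e^t]$. Let $V$ consist of those whose fades lie in $[1/10,10]$. Each belongs to $V$ independently with probability above $0.9$. Since $W_0$ is large, with probability at least $1-\xi/8$ we have $|V|\ge m/2$ and $H_{ii}\le e^{v_j/2}$.

Suppose that $i$ succeeds on this event, with decoded set $D$. Applying (1) to $\{i\}$ gives
$$1+q_i(D^c)<e^{3v_j/2}/T<3^{-\alpha}e^{2v_j}/10.$$
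Hence $V\subseteq D$. Applying (1) to $V$, and using $t<\frac12|V|\log\beta$, gives
$$\beta^{|V|}-1<10\cdot2^\alpha|V|\,\beta^{|V|/2}.$$
This is false, because $|V|>C_2v_0$ is large.

**Step 4: Charging loud links to lower squares.** For $j<k$ put
$$Z_{kj}=\nu_k(d_k+2v_j,\,d_k+3v_j]/v_j,\qquad C_3=\max\{4C_2,4/\epsilon\}.$$
We prove
$$\frac{\mathbb E[\Lambda_k;\mathcal E_k]}{v_k}\le\mathbb E[Z_{kj};\mathcal E_j]+C_3\,\mathbb P(\mathcal E_k\setminus\mathcal E_j).\tag{11}$$

Condition on values of $d_{k+1},\dots,d_N$ for which $\mathcal E_k$ holds. This fixes $\nu_k$. Write $v=v_j$ and $z(d)=\nu_k(d+2v,d+3v]/v$. Each loud link is counted for exactly $v$ integers $d$, all in $[3\epsilon n_k/4,\,v_k]$. Thus $\sum_{d\in I_k}z(d)=\Lambda_k$.

Call $d\in I_k$ *blocked* if $\nu_k(d+2v,d+t]>C_2t$ for some $t>2v$. If $d_k$ is blocked, then $\mathcal E_j$ fails. If $d$ is unblocked, then $z(d)\le3C_2$.

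Consider a maximal run of $l$ consecutive blocked integers. There are two cases.

- The run follows an unblocked $d'\in I_k$. Then every value counted on the run lies in $(d'+2v,\,d'+l+3v]$ and is counted at most $\min(l,v)$ times. The sum of $z$ over the run is at most $\min(l,v)\,C_2(l+3v)/v\le4C_2l$.
- The run starts at the first point of $I_k$. Then either $z$ vanishes on it or $l\ge\epsilon n_k/4$. Since $\Lambda_k\le n_k$, the sum is at most $4l/\epsilon$.

Therefore $\mathbb E[z(d_k);d_k\text{ blocked}]\le C_3\,\mathbb P(d_k\text{ blocked})$. On the rest of $\mathcal E_j^c$ we have $z(d_k)\le C_3$. Under the conditioning, this gives
$$\Lambda_k/|I_k|=\mathbb Ez(d_k)\le\mathbb E[z(d_k);\mathcal E_j]+C_3\,\mathbb P(\mathcal E_j^c).$$
Since $|I_k|\le v_k$, averaging proves (11).

**Step 5: Summing over scales.** Take $N=h^2$ with an integer $h\ge16\kappa C_3/\xi$. For $j=0,h,\dots,(h-1)h$, apply (11) to all $k\in(j,j+h]$.

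By (10) with $t=3v_j$, the first terms of one block sum to at most $3C_2\le C_3$. The second terms of one block sum to at most $C_3h(\mathbb P(\mathcal E_{j+h})-\mathbb P(\mathcal E_j))$, and these differences telescope. Hence
$$\frac1N\sum_{k=1}^N\frac{\mathbb E[\Lambda_k;\mathcal E_k]}{n_k}\le\frac{2\kappa C_3}h\le\frac\xi8.$$

By (9) and Step 3, the expected fraction of successes in $Q_k$, given the path, is at most $3\xi/8+\mathbf 1_{\mathcal E_k}\Lambda_k/n_k$. The random link thus succeeds with probability at most $\xi/2$. By Lemma 1(a), the tree almost surely contains a link with infinite peak AoI.

Translates of $\mathcal G_N$ along a sufficiently sparse sublattice are independent and give disjoint trees. The strong law of large numbers completes the proof. ∎

### C. Proof of Lemma 3

A *$k$-class* is a connected component of $\mathcal B_0$ under all joins of stages below $k$. Thus the $0$-classes are single tokens. A $k$-class is *live* if it meets $\mathcal B_k$. Every $j$-class inside a live $(j+1)$-class is live.

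**Counting tokens.** Take a finite live $k$-class with $n$ tokens. Let $N_j$ be the number of its $j$-classes, so that $N_0=n$ and $N_k=1$. Fix $j<k$. At least $2N_{j+1}-N_j$ of its $(j+1)$-classes consist of a single $j$-class.

If such a class has diameter at most $L_j$, its tokens in $\mathcal B_j$ form one stage-$j$ component. Since it remains live, it releases exactly $m_j$ tokens.

A $j$-class of diameter above $L_j$ has $j\ge1$ and contains more than $L_j/b_{j-1}=L_j^{1/6}$ tokens. So there are at most $nL_j^{-1/6}$ of these. No token is released twice, and therefore
$$n\ge\sum_{j<k}\gamma^j\bigl(2N_{j+1}-N_j-nL_j^{-1/6}\bigr).$$
Put $\Sigma=\sum_{j\le k}\gamma^jN_j$. For large $\ell$ we have $\sum_j\gamma^jL_j^{-1/6}\le1$, so $n\ge\frac43(\Sigma-n)-\Sigma-n$. Thus
$$\gamma^k\le\Sigma\le10n.\tag{12}$$

**Spanning trees.** Call a finite set $S$ of occupied sites *tight* if it has a spanning tree whose edge lengths satisfy
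$$\prod_e|e|\le e^{13\ell\,n(S)},\qquad n(S)=\sum_{z\in S}n_z.$$
The class above is spanned using at most $N_j$ joins of each stage $j<k$, and $\log b_j=\frac54\ell\gamma^j$. By (12), its sites form a tight set. The same holds for a finite union of finite live $k$-classes connected by stage-$k$ joins, because the terms $\gamma^kN_k$ in (12) pay for those joins.

**Probability bound.** There are at most $4^{v-1}$ rooted plane trees with $v$ vertices, and $\sum_{z\ne0}|z|^{-3}<14$. The indicator that a given tree witnesses tightness of $S$ with $n(S)\ge x$ is at most
$$e^{-10\theta\ell x}\prod_e|e|^{-3}\prod_{z\in S}e^{sn_z}\mathbf 1\{n_z\ge1\}.$$
By independence and (5),
$$\mathbb P\bigl(\exists\text{ tight }S\ni0\text{ with }n(S)\ge x\bigr)\le e^{-10\theta\ell x}\sum_{v\ge1}\frac{56^{v-1}}{100^v}\le e^{-10\theta\ell x}.\tag{13}$$

Suppose an infinite class exists, and take one of least level. It contains arbitrarily large connected finite unions of live classes of the previous level, through a fixed token. By (13), this has probability zero.

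So a token of $\mathcal B_k$ at the origin almost surely lies in a finite live $k$-class. By (12), it yields a tight set with $n(S)\ge\gamma^k/10$. Now (13) gives the bound $L_k^{-\theta}$. ∎

### D. Proof of Lemma 4

Condition on $\mathcal J$ containing the token's stage, which has probability $1/J$. Let $y$ be the token's receiver. All stages below belong to $\mathcal J$, and $C$ denotes constants depending only on $\alpha$. The argument is unchanged if $\mathcal J$ is truncated. Both endpoints of each link of a $j$-group lie within $L_j+3\le2L_j$ of its center.

**Distance from the circles.** Call $y$ *safe* if, for every $k$, it is more than $L_k^{1/2}$ from the boundary circles of all stage-$k$ rings. Only centers within $b_k$ of $y$ matter, and there are at most nine of these. Each of their two circles comes too close with probability at most $2L_k^{-1/2}$. Hence $y$ is unsafe with probability at most $36\sum_kL_k^{-1/2}\le1/8$.

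Fix a value of $U$ for which $y$ is safe. Let $D$ consist of all links in groups whose inner circle encloses $y$. This set is finite and includes the token's own group. It contains at most one group per stage, because the outer disks of one stage are disjoint.

Call a transmitter $x$ of a $j$-group *aligned* if $\mathbf 1\{x\in\mathcal R_k\}=\mathbf 1\{y\in\mathcal R_k\}$ for all $k>j$. In that case $\phi_j(x)=\phi_j(y)$.

**Signals outside $D$.** These are of three kinds.

*i) Unaligned transmitters.* Let $k>j$ be the largest stage at which the indicators differ. Safety gives $|x-y|>L_k^{1/2}$. Every stage below $k$ is at most $k-J$, so by (3) the power is at most
$$L_{k-J}^{\alpha+7a}L_k^{2a}\phi_k(y)\le L_k^{3a}\phi(y).$$
A unit cell holds at most $6\gamma^k$ transmitters of stages below $k$. Since $(\alpha-2)/2\ge5a$, the mean contribution for this $k$ is at most
$$C\gamma^kL_k^{3a-(\alpha-2)/2}\phi(y)\le C\gamma^kL_k^{-a}\phi(y).$$

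*ii) Aligned transmitters of a $j$-group whose ring contains $y$.* There is at most one such group for each $j$. Here $|x-y|\ge L_j$ and $\phi_j(y)\le L_j^{-2a}\phi(y)$. The mean contribution is at most $m_jL_j^{-a}\phi(y)$.

*iii) Aligned transmitters of $j$-groups whose outer disk excludes $y$.* The centers $c$ are $b_j$-separated, with $|y-c|>b_j/4$ and $|x-y|\ge|y-c|/2$. The mean contribution is at most
$$Cm_jL_j^{\alpha+a}b_j^{-\alpha}\phi(y)\le Cm_jL_j^{-a}\phi(y).$$

Sum over stages and use $\phi(y)\ge1$. For large $\ell$, the quantity $I=1+q(D^c)$ has mean at most $2\phi(y)$. Thus $I\le16\phi(y)$ except with probability at most $1/8$.

**Signals in $D$.** A stage-$j$ transmitter in $D$ has $|x-y|\le6L_j\le L_{j+J}^{1/2}$. By safety it is aligned. Also $y\notin\mathcal R_j$, so (3) gives $\phi(y)\le L_j^{a/4}\phi_j(y)$. Its mean received power is therefore at least
$$6^{-\alpha}L_j^a\phi_j(y)\ge L_j^{a/2}\phi(y).$$
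Except with probability at most $\sum_jm_jL_j^{-a/4}\le1/8$, for every $j$ all stage-$j$ fades in $D$ are at least $L_j^{-a/4}$.

Suppose that neither exception occurs. Let $V\subseteq D$ be nonempty, with highest stage $j$. Then $|V|\le6\gamma^j$. For $\ell$ so large that $a\ell/4\ge\log16+6\log\beta$,
$$q(V)\ge L_j^{a/4}\phi(y)\ge16\beta^{6\gamma^j}\phi(y)>(\beta^{|V|}-1)I.$$
Hence (1) holds with conditional probability at least $1-3/8>1/2$. ∎

### E. Proof of Theorem 3

**(a)** Choose $\xi'\in(\tau^*/\lambda,\xi)$. By the ergodic theorem, $[0,L)^2$ almost surely contains $(\lambda+o(1))L^2$ transmitters with total budget $(\Pi+o(1))L^2$. By (M), their expected number of successes is at most $\Psi(L,\Pi+1)$ for large $L$. This is eventually at most $\xi'$ times their number. Apply Lemma 1(a) with uniform weights.

**(b)** Choose $\epsilon>0$ with $(1+\epsilon)^7\tau<\tau^*$.

*A robust periodic pattern.* For some fixed $\Pi$ and arbitrarily large $L$, there is a configuration as in the definition of $\Psi(L,\Pi)$ whose success probabilities $\pi_e$ satisfy $\sum_e\pi_e\ge(1+\epsilon)^7\tau L^2$. Double its powers and repeat it with period $L'=(1+\epsilon)L$.

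We claim that, for large $L$ and then small $\delta>0$, each copy of link $e$ succeeds with probability at least $\pi_e/(1+\epsilon)$, even if every endpoint is moved by up to $\delta$.

The interference from other copies has mean $O(\Pi L^2(\epsilon L)^{-\alpha})$, which tends to zero. So it is at most one with probability tending to one, independently of the fades within the copy. Doubling the powers absorbs such interference in (1). Within a copy, (1) involves finitely many strict inequalities that are continuous in the positions. Hence, for fixed fades, a success persists under all sufficiently small displacements. Monotone convergence as $\delta\downarrow0$ proves the claim.

*Regular links.* Split the positions and directions of links in each unit cell into $K$ bins of equal measure. Make the bins so small that two links in one bin have corresponding endpoints within $\delta$, and that no rigid motion puts two pattern links in one bin. Then $K$ does not depend on $\lambda$. The first $M=\lceil(1+\epsilon)\lambda/K\rceil$ links of each bin are regular, and they share one FCFS queue.

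A slot is regular with probability $1/(1+\epsilon)$. In such a slot, shift the pattern uniformly over its period and rotate it uniformly. Each bin hit by a pattern link sends its head packet, over the link that owns that packet, with the pattern's power. A given bin is hit by a copy of $e$ with probability $1/(KL'^2)$, and these events are disjoint.

By the claim and (M), a nonempty shared queue delivers in each slot with probability at least
$$\frac{\sum_e\pi_e}{(1+\epsilon)^2KL'^2}\ge\frac{(1+\epsilon)^3\tau}K.$$
For large $\lambda$ we have $M\xi\le(1+\epsilon)^2\tau/K$. Lemma 1(b) therefore gives $A_i^{\rm p}\le1/\xi+O(1)$ for all regular links, uniformly in $\lambda$.

*Overflow links.* Take $\theta$ and $s$ as in Theorem 2 with $p=1$. Choose an integer $G$ such that $t=s/G$ satisfies $e^t-1<(1+\epsilon)t$. Split the $Y_z$ overflow links of cell $z$ into $n_z=\lceil Y_z/G\rceil$ bundles of size at most $G$, with one token per bundle.

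The overflow $Y$ of a single bin satisfies
$$\mathbb E[e^{tY};Y\ge1]\le u_\lambda:=\exp\Bigl(\frac\lambda K\bigl(e^t-1-(1+\epsilon)t\bigr)\Bigr),$$
and $u_\lambda\to0$ as $\lambda\to\infty$. Since bins are independent,
$$\mathbb E[e^{sn_0};n_0\ge1]\le e^s\bigl((1+u_\lambda)^K-1\bigr).$$
Hence (5) holds for large $\lambda$.

Use the remaining slots as overflow slots, with each token represented by a uniformly chosen member of its bundle. By Lemma 4 and (M), every overflow link with a nonempty buffer succeeds with probability at least $\epsilon/(2JG(1+\epsilon))$ per slot. This constant exceeds $2\xi$ for large $\lambda$, so Lemma 1(b) again gives $A_i^{\rm p}\le1/\xi+O(1)$.

The pattern's powers are bounded, so admissibility follows from (6) as in Theorem 2. ∎
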